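# The Limits of Spectral Algorithms in the Geometric SBM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the signs of one eigenvector can recover the two communities of the Geometric Stochastic Block Model (GSBM) down to the threshold established by Gaudio, Niu, and Wei. Positions are known, and the edge probabilities satisfy $0<b<a<1$. We consider eigenproblems that give weight $1-c$ to an edge and $-c$ to a visible non-edge, where $b<c<a$. The diagonal may be any affine function, with bounded coefficients, of the degree and the number of visible vertices.

In dimension $d\ge2$, there is an interval of intensities above the threshold on which every eigenvector of the signed adjacency matrix or the signed Laplacian misclassifies polynomially many vertices. When $a+b\neq1$, the same failure occurs on every compact set of parameters that omits one explicit point. At that point, the leading eigenvector does achieve the threshold, with no refinement step, and the proof shows that the standard semidefinite relaxation achieves it too. These conclusions also hold for $d=1$ whenever the Chernoff–Hellinger condition determines the threshold.

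## 1 Introduction

Spectral algorithms are among the simplest methods for community detection. One forms a matrix from the graph, computes an eigenvector, and reads off its signs. In the symmetric two-community Stochastic Block Model (SBM), the choice of matrix matters little. The adjacency matrix achieves the exact recovery threshold [3], as do the Laplacian and the normalized Laplacian [9].

The Geometric SBM of Sankararaman and Baccelli [20] places the vertices in space and allows edges only between nearby pairs. Abbe, Baccelli, and Sankararaman [1] proved a lower bound for exact recovery in this model. Gaudio, Niu, and Wei [15] matched it with a two-phase algorithm, which propagates labels through space and then corrects them one at a time. Because the model has no low-rank structure, they suggested that spectral methods and semidefinite programming might not work. To our knowledge, neither suggestion has been settled, and the later optimal algorithms [5, 12, 13, 14, 17] all propagate and refine.

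Our work determines when these two phases can be replaced by one eigenvector, within a four-parameter family of eigenproblems. The main result is a lower bound. Suppose that $d\ge2$ and $0<b<a<1$. Then the signed adjacency matrix, the signed Laplacian, and the regularized normalizations all fail strictly above the information-theoretic threshold, even if an oracle selects the eigenvector. When $a+b\ne1$, only one point of the parameter space escapes the lower bound. We show that this point gives an optimal algorithm, whose normalization is not one of the usual ones. Semidefinite programming turns out to be optimal as well.

The closest earlier work is that of Dhara, Gaudio, Mossel, and Sandon [10] on the censored SBM, where the visible pairs form an Erdős–Rényi graph. In terms of the mean number of visible vertices, that model has the same threshold as the GSBM. They proved that the signed adjacency matrix achieves the threshold when the communities are symmetric, and that it can fail when they are not. We borrow their encoding and the form of their lower bound. Our communities are symmetric, so the failure we find is caused by the geometry alone.

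The entrywise perturbation method of [3, 10] needs a spectral gap, which the GSBM lacks. We work instead with ratios of nearby eigenvector entries, and pass to an integral equation on $\mathbb R^d$.

**Notation and organization.** Asymptotic notation refers to $n\to\infty$, and "with high probability" means with probability $1-o(1)$. The constant $C$ may change from line to line. We write $\nu$ for the volume of the unit ball in $\mathbb R^d$, and $\mathrm{KL}(\cdot\|\cdot)$ for relative entropy.

Section 2 states the results. Section 3 gives the optimal algorithm and outlines the proofs. Section 4 proves a Liouville theorem, which is used for achievability in Section 5 and for impossibility in Section 6. Sections 7 and 8 discuss related work and open questions.

## 2 Model and main results

Fix $d\in\mathbb N$ and $0<b<a<1$. The case $0<a<b<1$ reduces to this one by exchanging edges with visible non-edges.

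**Definition 2.1.** In $\mathrm{GSBM}(\lambda,n,a,b,d)$, the vertex set $V$ is a Poisson process of intensity $\lambda$ on the cubic $d$-dimensional torus of volume $n$. The labels $\sigma_0(u)\in\{\pm1\}$ are independent and uniform. Distinct vertices are *visible* to each other, written $u\sim v$, if their distance is at most $(\log n)^{1/d}$. Visible pairs are joined independently, with probability $a$ if their labels agree and $b$ otherwise. There are no other edges.

An estimator sees the graph and the positions. It achieves *exact recovery* if it equals $\pm\sigma_0$ with high probability. Put
$$J=1-\sqrt{ab}-\sqrt{(1-a)(1-b)},\qquad \lambda^*=\frac1{\nu J}.$$

**Theorem 2.2** ([1, 15]). *Exact recovery is impossible if $\lambda<\lambda^*$, or if $d=1$ and $\lambda<1$. It is achievable if $\lambda>\lambda^*$, provided that $\lambda>1$ when $d=1$.*

Thus $\lambda^*$ is the threshold if $d\ge2$, or if $d=1$ and $J\le1/2$.

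Let $A$ be the adjacency matrix and let $U_{uv}=\mathbb 1\{u\sim v\}$. Write $D=\mathrm{diag}(A\mathbf 1)$ and $N=\mathrm{diag}(U\mathbf 1)$. For $c\in(b,a)$, the *signed adjacency matrix* is $W_c=A-cU$. These are exactly the values of $c$ for which visible pairs have positive mean weight within communities and negative mean weight across them.

**Definition 2.3.** Let $\Lambda=\lambda\log n$ and $\theta=(c,\alpha,\beta,\gamma)\in(b,a)\times\mathbb R^3$. A *$\theta$-vector* is a nonzero $x\in\mathbb R^V$ with
$$W_c\,x=(\alpha D+\beta N+\gamma\Lambda I)\,x. \tag{2.1}$$
Its number of *errors* is $\min_{s=\pm1}|\{u: s\,\sigma_0(u)x_u\le0\}|$.

The eigenvalue is absorbed into $\theta$. With $D_c=\mathrm{diag}(|W_c|\mathbf 1)=(1-2c)D+cN$, the standard examples are as follows.

| Matrix | Eigenproblem | $\theta$ |
|---|---|---|
| Signed adjacency | $W_cx=\mu\Lambda x$ | $(c,0,0,\mu)$ |
| Signed Laplacian | $(D_c-W_c)x=\mu\Lambda x$ | $(c,1-2c,c,-\mu)$ |
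| Normalized by $N$ | $W_cx=\mu(N+\tau\Lambda I)x$ | $(c,0,\mu,\mu\tau)$ |
| Normalized by $D_c$ | $W_cx=\mu(D_c+\tau\Lambda I)x$ | $(c,\mu(1-2c),\mu c,\mu\tau)$ |

Here $\tau\ge0$ is a fixed regularization parameter. Now define
$$\alpha_c=\frac{a+b-2c}{a-b},\qquad \beta_c=\frac{c(a+b)-2ab}{a-b},\qquad c^*=\frac{\log\frac{1-b}{1-a}}{\log\frac{a(1-b)}{b(1-a)}},$$
and $\theta^*=(c^*,\alpha_{c^*},\beta_{c^*},0)$. The exceptional set is
$$\Theta^*=\begin{cases}\{\theta^*\}& \text{if } a+b\ne1,\\ \{(\tfrac12,\alpha,\tfrac{a-b-\alpha}2,0):\alpha\in\mathbb R\}&\text{if }a+b=1.\end{cases}$$

**Theorem 2.4 (Impossibility).** *Let $\Theta\subset(b,a)\times\mathbb R^3$ be compact and disjoint from $\Theta^*$. There is $\epsilon>0$ such that for every $\lambda<(1+\epsilon)\lambda^*$, with high probability, every $\theta$-vector with $\theta\in\Theta$ makes at least $n^\epsilon$ errors.*

The conclusion is simultaneous over $\Theta$, so the parameter and the vector may be chosen using the data, or even the true labels.

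**Corollary 2.5.** *Fix $c\in(b,a)$ and an eigenproblem from the table. In the last two rows, assume that $\tau>0$ or $a+b\ne1$. There is $\epsilon>0$ such that for $\lambda^*<\lambda<(1+\epsilon)\lambda^*$, with high probability, every eigenvector makes at least $n^\epsilon$ errors.*

The exception at $\theta^*$ cannot be removed. Call $c\in(b,a)$ *admissible* if $\beta_c>0$ and $\alpha_c+\beta_c>0$. Let $\Gamma_c=\alpha_cD+\beta_cN$, and set
$$\Phi_c(t)=\tfrac12\big[ae^{-t(1-c)}+(1-a)e^{tc}+be^{t(1-c)}+(1-b)e^{-tc}\big],\qquad J_c=1-\min_{t\ge0}\Phi_c(t).$$

**Theorem 2.6 (Achievability).** *Let $c$ be admissible, and let $x$ be an eigenvector for the largest eigenvalue of $\Gamma_c^{-1}W_c$.*

1. *If $\lambda\nu J_c>1$, and $\lambda>1$ when $d=1$, then with high probability this eigenvalue is simple and $x$ makes no errors.*
2. *If $\lambda\nu J_c<1$, then $\mathrm{sign}(x)$ does not achieve exact recovery.*

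*The value $c^*$ is admissible, and $J_c\le J$ with equality if and only if $c=c^*$.*

The second part gives explicit gaps. For $c=(a+b)/2$, the matrix $\Gamma_c$ is a multiple of $N$. If $a=1/2$ and $b\to0$, then $J_c\to1-4/(3\sqrt3)$ and $J\to1-1/\sqrt2$. This natural algorithm then needs an intensity of about $1.27\lambda^*$.

**Theorem 2.7 (Semidefinite programming).** *Let $\lambda>\lambda^*$, and $\lambda>1$ when $d=1$. With high probability, $\sigma_0\sigma_0^\top$ is the unique maximizer of $\langle W_{c^*},X\rangle$ over all $X\succeq0$ with unit diagonal.*

## 3 An optimal spectral algorithm

Taking $c=c^*$ in Theorem 2.6 gives the following procedure.

> **Algorithm 1.** Spectral exact recovery for the GSBM.
>
> 1. Form $W=A-c^*U$ and $\Gamma=\alpha_{c^*}D+\beta_{c^*}N$.
> 2. Compute a leading eigenvector $x$ of $\Gamma^{-1}W$.
> 3. Return $\mathrm{sign}(x)$.

### 3.1 The choice of normalization.

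From now on we rescale space so that the visibility radius is $1$ and the intensity is $\Lambda$. We identify a vertex with the pair $\xi=(z,s)$ of its position and label. Write $B(z)$ for the closed unit ball at $z$, $B=B(0)$, and $B_R$ for the open ball of radius $R$ at the origin.

Let $p_1=a$, $p_{-1}=b$ and $w=(a-b)/2$. Then $|\alpha_c|<1$, and
$$s(p_s-c)=w(1+\alpha_cs)=\alpha_cp_s+\beta_c,\qquad s=\pm1. \tag{3.1}$$
Put $M_{uv}=\sigma_0(u)\sigma_0(v)(W_c)_{uv}$ and $y_u=\sigma_0(u)x_u$. This change of variables replaces $W_c$ by $M$ in (2.1), and $x$ makes no errors exactly when $y$ or $-y$ is positive. Given the positions and labels, $M$ has mean $\bar M$, whose off-diagonal entries are given by the nonnegative kernel
$$k\big((z,s),(z',s')\big)=w(1+\alpha_css')\,\mathbb 1\{|z-z'|\le1\}.$$
The noise matrix $Z=M-\bar M$ does not depend on $c$.

By (3.1), the conditional mean of $\Gamma_c$ is $\mathrm{diag}(\bar M\mathbf 1)$. The constant vector therefore solves the averaged eigenproblem for every arrangement of positions and labels. This is the reason for the normalization.

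We record some identities, using the notation
$$r=1-J,\qquad e^*=\frac{\sqrt{ab}}r,\qquad t^*=\frac12\log\frac{a(1-b)}{b(1-a)}.$$

**Lemma 3.1.** *The value $c^*$ is admissible. We have $J_c\le J$, with equality exactly at $c=c^*$. Each of the equations $c^*=e^*$ and $c^*=(a+b)/2$ is equivalent to $a+b=1$.*

*Proof.* Let $t_1=\frac12\log\frac ab$, $t_0=\frac12\log\frac{1-b}{1-a}$ and $\ell_i=w/t_i$. Then $\ell_1$ and $\ell_0$ are the logarithmic means of $\{a,b\}$ and $\{1-a,1-b\}$, and $c^*=\ell_1/(\ell_0+\ell_1)$. A logarithmic mean lies strictly between the harmonic and arithmetic means. Hence $\ell_0+\ell_1<1$, and
$$c^*>\frac{2ab}{a+b},\qquad 1-c^*>\frac{2(1-a)(1-b)}{2-a-b}.$$
These inequalities imply $c^*\in(b,a)$, and they are the two conditions for admissibility.

The AM–GM inequality gives $\Phi_c(t)\ge r$. Equality holds exactly when $t(1-c)=t_1$ and $tc=t_0$, that is, at $(t,c)=(t^*,c^*)$.

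Finally, $\ell_1=\sqrt{ab}\,\frac{\sinh t_1}{t_1}=\frac{a+b}2\frac{\tanh t_1}{t_1}$, and likewise for $\ell_0$. Since $c^*/(1-c^*)=\ell_1/\ell_0$, each of the two equations is equivalent to $t_0=t_1$. This means $a+b=1$. ∎

### 3.2 Proof outline.

**Impossibility.** Equation (2.1) at a vertex $o$ is a vote among the vertices it sees, with $v$ weighted by $y_v$. Near the threshold, the hardest vertices see only a fraction $r$ of the usual number of vertices. In the censored SBM this shortage barely affects the weights. In the GSBM it is a sparse patch of space, which the voters also see, and it makes their weights uneven. An uneven vote is not the likelihood ratio test, so we can defeat it with a strictly more likely configuration.

The weights also depend on the rest of the graph. We handle this by constructing a local configuration, called a trap, that defeats all positive weights consistent with (2.1).

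**Achievability.** For the normalization $\Gamma_c$, a positive eigenvector looks locally like a positive harmonic function of a random walk on $\mathbb R^d\times\{\pm1\}$. Such functions are constant, even in the most atypical regions of the torus. Thus positivity implies nearly equal weights, and nearly equal weights imply correct votes and strict positivity. A continuity argument along the resolvent turns these two implications into a proof.

## 4 A Liouville theorem

Let $\mathbb X=\mathbb R^d\times\{\pm1\}$, and let $m$ be the product of Lebesgue measure and the uniform probability measure. A subset of $\mathbb R^d$ also denotes its product with $\{\pm1\}$. For a density $\rho\ge0$ on $\mathbb X$, put
$$K_\rho f(\xi)=\int k(\xi,\eta)f(\eta)\rho(\eta)\,m(d\eta).$$

**Definition 4.1.** A density $\rho$ is *thick* if $\sup_z\int_{B(z)}\rho\,dm<\infty$ and, for some $\delta>0$, the set $\{z:\rho(z,1)+\rho(z,-1)<\delta\}$ has volume $v<\nu$. If $d=1$, we require $v<1$.

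For thick $\rho$, the function $K_\rho1$ is bounded between positive constants. The Markov operator $Pf=K_\rho f/K_\rho1$ is reversible for $\omega=(K_\rho1)\rho m$. The $\omega$-measure of a unit ball is also bounded between positive constants.

**Proposition 4.2.** *If $\rho$ is thick and $f\ge0$ is locally bounded with $Pf=f$, then $f$ is constant.*

We first show that the walk can get around the holes of $\rho$.

**Lemma 4.3.** *For some $j$, the operator $Q=(P^2+\dots+P^j)/(j-1)$ has a symmetric kernel with respect to $\omega$ satisfying*
$$C^{-1}\mathbb 1\{|z-z'|\le4\sqrt d\}\le Q\big((z,s),(z',s')\big)\le C\,\mathbb 1\{|z-z'|\le j\}.$$

*Proof.* Only the lower bound needs proof. Consider all $u:\mathbb R^d\to[0,1]$ with $\int(1-u)\le v$. This family is translation invariant and weak-$*$ compact. For $i\ge2$, let
$$H^u_i(z_0,z_i)=\int\prod_{l=0}^{i-1}\mathbb 1\{|z_l-z_{l+1}|<1\}\prod_{l=1}^{i-1}u(z_l)\,dz_1\cdots dz_{i-1}.$$
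This is jointly continuous in $(u,z_0,z_i)$. The kernel of $P^i$ is at least $C^{-i}H_i^u$ when $u$ is the indicator of $\{\rho(\cdot,1)+\rho(\cdot,-1)\ge\delta\}$. By compactness, it suffices to show that for each $u$ and $z$, some $H_i^u(0,z)$ is positive.

Let $F$ be the support of $u\,dz$. Its complement has volume at most $v$, so $F$ meets every open unit ball. It is enough to join any two points of $F$ by a chain in $F$ with steps shorter than $1$. If this is impossible, then $F$ splits into nonempty closed sets $F_1,F_2$ at distance at least $1$.

For $d=1$, this leaves an interval of length $1$ outside $F$, a contradiction. For $d\ge2$, each set $\{0<\mathrm{dist}(\cdot,F_i)<1\}$ lies outside $F$. If $F_i$ had finite volume, this set would have volume at least $\nu$ by the Brunn–Minkowski inequality. So both $F_i$ have infinite volume. But $\min\{1,\mathrm{dist}(\cdot,F_1)\}$ has an integrable gradient, and the Sobolev inequality shows that it is a constant plus a function in $L^{d/(d-1)}$. This is a contradiction, as it equals $0$ on $F_1$ and $1$ on $F_2$. ∎

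*Proof of Proposition 4.2.* We adapt Moser's proof of the Harnack inequality [19]; see Delmotte [8] for graphs. We have $f(z,s)\le C\int_{B(z)}f\,d\omega$. Since $Qf=f$, Lemma 4.3 bounds this integral by $Cf(z',s')$ whenever $|z-z'|\le1$. Hence either $f\equiv0$, or $f>0$ and
$$f(z,s)\le Cf(z',s')\quad\text{for }|z-z'|\le j. \tag{4.1}$$
Assume the latter. Below, $\iint$ denotes integration against $Q(\xi,\xi')\,\omega(d\xi)\,\omega(d\xi')$, a prime denotes evaluation at $\xi'$, and $\mathcal E(F)=\iint(F-F')^2$.

*Energy estimates.* Let $\psi\ge0$ be a Lipschitz cutoff with compact support. For $t\ne1/2$, we claim that
$$\iint\psi^2f^{2t}(\log f-\log f')^2\le C_t\iint f^{2t}(\psi-\psi')^2. \tag{4.2}$$
Indeed, testing $Qf=f$ against $\psi^2f^{2t-1}$ gives
$$\iint\psi^2(f-f')(f^{2t-1}-f'^{\,2t-1})=-\iint(f-f')f'^{\,2t-1}(\psi^2-\psi'^2).$$
By (4.1), the absolute value of the left side is comparable to the left side of (4.2). Cauchy–Schwarz on the right side proves the claim. It follows that
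$$\mathcal E(\psi f^t)\le C_t\iint f^{2t}(\psi-\psi')^2,\qquad f^t\le C_t\,Qf^t. \tag{4.3}$$
For $t\ge1$ or $t<0$ we may take $C_t=1$ in (4.3). This is because $F=f^t$ then satisfies $F\le QF$ by Jensen's inequality, and
$$(\psi F-\psi'F')^2=(F-F')(\psi^2F-\psi'^2F')+FF'(\psi-\psi')^2.$$

*Iteration.* Tile $\mathbb R^d$ by cubes of side $2$, and let $\bar F:\mathbb Z^d\to\mathbb R$ list the $\omega$-averages of $F$ on the cubes. Lemma 4.3 gives $\sum|\nabla\bar F|^2\le C\mathcal E(F)$. With $q=1+2/d$, the Gagliardo–Nirenberg inequality on $\mathbb Z^d$ reads $\sum|\bar F|^{2q}\le C(\sum|\nabla\bar F|^2)(\sum\bar F^2)^{2/d}$. So for bounded $F\ge0$ with compact support,
$$\int(QF)^{2q}d\omega\le C\,\mathcal E(F)\Big(\int F^2d\omega\Big)^{2/d}. \tag{4.4}$$

Fix $t\ne0$ such that $tq^i\neq1/2$ for all $i\ge0$. For large $R$, put
$$R_i=(1+2^{-i})R/2,\qquad L_i=R^{-d}\int_{B_{R_i}}f^{2tq^i}d\omega.$$
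Apply (4.3) and (4.4) to $\psi f^{tq^i}$, where $\psi$ equals $1$ on $B_{R_{i+1}+j}$ and vanishes outside $B_{R_i-j}$. This gives $L_{i+1}\le C4^iL_i^q$ as long as $R_i-R_{i+1}\ge4j$. The constant is uniform in $i$, since only finitely many exponents $tq^i$ lie in $(0,1)$.

For large $R$ we may continue to the first $i$ with $q^i\ge\log R$, and obtain $L_i^{1/q^i}\le CL_0$. Since $R^{d/q^i}\le e^d$, (4.1) yields
$$\sup_{B_{R/2}}f^{2t}\le C_tR^{-d}\int_{B_R}f^{2t}d\omega. \tag{4.5}$$

*Conclusion.* By (4.2) with $t=0$, the cube averages of $\log f$ have Dirichlet energy $O(\ell^{d-2})$ on every box of side $\ell$. By the Poincaré inequality, the step function with these values has bounded mean oscillation. It differs from $\log f$ by $O(1)$. The John–Nirenberg inequality [18] therefore gives, for small $t>0$,
$$\int_{B_R}f^{2t}d\omega\int_{B_R}f^{-2t}d\omega\le CR^{2d}.$$
Using (4.5) for $\pm t$, we get $\sup_{B_{R/2}}f\le C\inf_{B_{R/2}}f$, with $C$ independent of $R$. Apply this to $f-\inf f$ and let $R\to\infty$. ∎

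## 5 Achievability: Proofs of Theorems 2.6(1) and 2.7

### 5.1 Regularity of the graph.

Fix a regular grid $\mathcal G$ on the torus, with mesh of constant order, such that every point is within $1/2$ of $\mathcal G$. Then $|\mathcal G|=O(n/\log n)$. For $z\in\mathcal G$, let $\pi_{n,z}$ be the measure $\Lambda^{-1}\sum_v\delta_v$ on $\mathbb X$, in coordinates centered at $z$.

We use the following standard bound [22, Corollary 4.4.8]. If a symmetric $\ell\times\ell$ matrix $Y$ has independent centered entries in $[-1,1]$ on and above the diagonal, then
$$\mathbb P\big(\|Y\|>C(\sqrt\ell+t)\big)\le4e^{-t^2}. \tag{5.1}$$

**Lemma 5.1.** *Let $\lambda\nu>1$. There are events of probability $1-o(1)$ on which the following hold.*

- *(a) Every unit ball contains between $\Lambda/C$ and $C_d\Lambda$ vertices, where $C_d$ depends only on $d$.*
- *(b) $\|Z\|\le C\sqrt\Lambda$.*
- *(c) Suppose that $d\ge2$ or $\lambda>1$. For any sequence of graphs in these events with $n\to\infty$, and any $z_n\in\mathcal G$, a subsequence of $\pi_{n,z_n}$ converges vaguely to $\rho m$ with $\rho$ thick.*
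- *(d) If $\lambda\nu J_c>1$, then $(M\mathbf 1)_u\ge\Lambda/C$ for all $u$.*

*Proof.* For $\psi\in C_c(\mathbb X)$ and large $n$, we have $\mathbb E\exp(\Lambda\int\psi\,d\pi_{n,z})=\exp(\Lambda\int(e^\psi-1)\,dm)$. By Markov's inequality and a union bound, with probability $1-O(1/\log n)$ every $\pi=\pi_{n,z}$ satisfies
$$\int\psi\,d\pi\le\int(e^\psi-1)\,dm+\frac1\lambda. \tag{5.2}$$
Impose (5.2) on a slowly growing number of functions from a countable dense subset of $C_c(\mathbb X)$. This gives the upper bound in (a), as well as vague precompactness. By approximation, every limit $\pi$ satisfies (5.2) for all bounded measurable $\psi$ with compact support.

Taking $\psi=t\mathbb 1_E$ with $m(E)=0$ and $t\to\infty$ shows that $\pi=\rho m$ for some $\rho$. Next, let $E$ be a bounded subset of $\{\rho(\cdot,1)+\rho(\cdot,-1)<\delta\}$. Taking $\psi=-t\mathbb 1_E$ gives
$$(1-e^{-t}-t\delta)\,\mathrm{vol}(E)\le1/\lambda.$$
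Choose $t$ large and then $\delta$ small. This proves (c). It also shows that every limit gives positive mass to every open unit ball, so the lower bound in (a) follows by compactness.

For (b), condition on the positions and labels. Apply (5.1) with $t^2=2\log n$ to the vertices within distance $3$ of each grid point. Partition $Z$ into blocks according to the nearest grid point. Every block has norm $O(\sqrt\Lambda)$, and each block row has $O(1)$ nonzero blocks. This proves (b).

For (d), let $t>0$ minimize $\Phi_c$. By the Mecke formula and the Chernoff bound, the expected number of $u$ with $(M\mathbf 1)_u\le\delta\Lambda$ is at most $\lambda n\exp(\Lambda(t\delta-\nu J_c))$. This is $o(1)$ for small $\delta$. ∎

The rest of the section is deterministic on these events. Let $\bar g=\bar M\mathbf 1$. We consider any diagonal matrix $\Gamma=\mathrm{diag}(g)$ such that
$$g_u\ge\Lambda/C\ \text{ for all }u,\qquad\sum_{u\in B(z)}(g_u-\bar g_u)^2\le C\Lambda^2\ \text{ for all }z. \tag{5.3}$$
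For admissible $c$, the matrix $\Gamma_c$ qualifies. Indeed, (3.1) gives $g-\bar g=\alpha_c(A-\bar A)\mathbf 1$, where $\bar A$ is the conditional mean of $A$. We have $\|A-\bar A\|=\|Z\|$, and only $O(\Lambda)$ coordinates of $\mathbf 1$ affect the vertices of $B(z)$. Under (d), the matrix $\mathrm{diag}(M\mathbf 1)$ qualifies for the same reason.

Let $\mu_1$ be the largest eigenvalue of $\Gamma^{-1}M$.

**Lemma 5.2.** *Under (a), (b) and (5.3), we have $\mu_1\to1$.*

*Proof.* The Rayleigh quotient $\mathbf 1^\top M\mathbf 1/\mathbf 1^\top\Gamma\mathbf 1$ equals $1+O(\Lambda^{-1/2})$, which gives the lower bound.

Call $u$ atypical if $|g_u-\bar g_u|>\Lambda^{3/4}$. Each unit ball has $O(\Lambda^{1/2})$ atypical vertices. By the Schur test, the matrix of atypical columns of $\bar M$ has norm $O(\Lambda^{3/4})$. Since $\bar M$ has nonnegative entries,
$$y^\top My\le\sum_{u\text{ typical}}\bar g_uy_u^2+C\Lambda^{3/4}\|y\|^2\le(1+C\Lambda^{-1/4})\,y^\top\Gamma y.\qquad∎$$

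### 5.2 Positivity of the leading eigenvector.

For $y\in\mathbb R^V$ and $z\in\mathcal G$, let $Y(z)$ be the average of $y$ over the vertices in $B(z)$. Define the closed cone
$$\mathcal C=\{y:\ y_u\ge0\text{ for all }u,\quad Y(z')\le2Y(z)\text{ for all }z,z'\in\mathcal G\text{ with }|z-z'|\le3\}.$$
Let $\mathcal C^\circ$ be the open set on which all these inequalities are strict. Fix a constant $\mu_0\ge10\|\Gamma^{-1}M\|_{\infty\to\infty}$.

**Lemma 5.3.** *Assume the conclusions of (a)–(d) and (5.3), and let $n$ be large. Suppose that $y\in\mathcal C\setminus\{0\}$ satisfies*
$$\mu y=\Gamma^{-1}My+\zeta h, \tag{5.4}$$
*where $\mu\in[\mu_1,\mu_0]$, $\zeta\ge0$ and $\|h-\mathbf 1\|_\infty\le1/n$. Then $y\in\mathcal C^\circ$.*

*Proof.* Every $Y(z)$ is positive. Averaging (5.4) over $B(z)$ gives $\zeta\le CY(z)$. Then (5.4) gives $y_u\le CY(z)$ for $u\in B(z)$.

Suppose that the lemma fails along a sequence. Then for some $z_n\in\mathcal G$, either $y$ vanishes at a vertex of $B(z_n)$, or $Y(z')=2Y(z_n)$ for some $z'$ within distance $3$. Pass to a subsequence on which $\mu\to\mu_\infty$. By Lemma 5.2, $\mu_\infty\ge1$.

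*Local limits.* Center the coordinates at any grid points at which $Y$ stays bounded. Then $\zeta$ is bounded, and $y$ is bounded on each $B_R$. Along a subsequence, $\zeta\to\zeta_\infty$, the empirical measure tends to $\rho m$ with $\rho$ thick, and $\Lambda^{-1}\sum y_v\delta_v$ tends to a measure $\Upsilon\ll m$. The function $K\Upsilon=\int k(\cdot,\eta)\Upsilon(d\eta)$ is continuous. Uniformly for $u\in B_R$,
$$\Lambda^{-1}(\bar My)_u=K\Upsilon(u)+o(1),\qquad\Lambda^{-1}\bar g_u=K_\rho1(u)+o(1).$$
Also $\sum_{u\in B_R}(Zy)_u^2=O(\Lambda^2)$ by (b). Put $f=(K\Upsilon/K_\rho1+\zeta_\infty)/\mu_\infty$. From (5.3) and (5.4) we get
$$\Lambda^{-1}\sum_{u\in B_R}|y_u-f(u)|\to0\quad\text{for every }R. \tag{5.5}$$
Hence $\Upsilon=f\rho m$, and $\mu_\infty f=Pf+\zeta_\infty$.

*The limit is constant.* If $\mu_\infty=1$, normalize $Y(z_n)=1$ and center at $z_n$. Then $f=P^if+i\zeta_\infty\ge i\zeta_\infty$ for all $i$, so $\zeta_\infty=0$. Proposition 4.2 gives $f\equiv1$.

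If $\mu_\infty>1$, normalize $\max Y=1$. Every local limit is then bounded, and so equals $\zeta_\infty/(\mu_\infty-1)$. Centering at a maximizer of $Y$ shows that this constant is $1$. Centering at $z_n$ along a further subsequence again gives $f\equiv1$.

In both cases, (5.5) gives $Y(z')/Y(z_n)\to1$. It also gives $(My)_u=(M\mathbf 1)_u+o(\Lambda)$ uniformly over $u\in B(z_n)$. By (d) and (5.4), $y_u>0$ for all these $u$. This contradicts the choice of $z_n$. ∎

**Proposition 5.4.** *Assume the conclusions of (a)–(d) and (5.3), and let $n$ be large. Then $\mu_1$ is simple and has a strictly positive eigenvector.*

*Proof.* Choose $h$ with $\|h-\mathbf 1\|_\infty\le1/n$ whose $\Gamma$-orthogonal projection $y^*$ onto the top eigenspace is nonzero. For $\mu\in(\mu_1,\mu_0]$, let
$$y(\mu)=(\mu I-\Gamma^{-1}M)^{-1}h.$$
By the Neumann series, the entries of $\mu_0y(\mu_0)$ lie in $[0.8,1.2]$, so $y(\mu_0)\in\mathcal C^\circ$. The set of $\mu$ with $y(\mu)\in\mathcal C$ is closed in $(\mu_1,\mu_0]$. It is open by Lemma 5.3, so it is the whole interval. Therefore $y^*=\lim_{\mu\downarrow\mu_1}(\mu-\mu_1)y(\mu)$ lies in $\mathcal C$. Lemma 5.3 with $\zeta=0$ puts it in $\mathcal C^\circ$.

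Suppose that $y'$ is a top eigenvector linearly independent of $y^*$. The same argument shows that $y^*+ty'\in\mathcal C$ for all $t\in\mathbb R$. This is impossible, since vectors in $\mathcal C$ are nonnegative. ∎

*Proof of Theorem 2.6(1).* Apply Proposition 5.4 with $\Gamma=\Gamma_c$. The last sentence of the theorem is contained in Lemma 3.1. ∎

*Proof of Theorem 2.7.* We verify the usual dual certificate [2, 16]. Take $c=c^*$ and $\Gamma=\mathrm{diag}(M\mathbf 1)$. The vector $\mathbf 1$ is an eigenvector of $\Gamma^{-1}M$ with eigenvalue $1$. It is not $\Gamma$-orthogonal to the positive vector of Proposition 5.4, so $\mu_1=1$. Thus $\Gamma-M\succeq0$, with kernel spanned by $\mathbf 1$. For feasible $X$,
$$\langle M,X\rangle=\operatorname{tr}\Gamma-\langle\Gamma-M,X\rangle\le\operatorname{tr}\Gamma,$$
with equality exactly at $X=\mathbf 1\mathbf 1^\top$. Conjugating by $\mathrm{diag}(\sigma_0)$ completes the proof. ∎

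## 6 Impossibility: Proofs of Theorems 2.4 and 2.6(2)

### 6.1 Traps.

A *configuration* is a pair $(\rho,e)$ of measurable functions. The vertex density $\rho$ on $\mathbb X$ is bounded between positive constants and equals $1$ outside a bounded set. The function $e:B\times\{\pm1\}\to(0,1)$ gives the edge probabilities from a vertex at the origin with label $+1$. Define
$$\mathrm{cost}(\rho,e)=\int(\rho\log\rho-\rho+1)\,dm+\int_B\mathrm{KL}(e\,\|\,p_s)\,\rho\,dm.$$
For a parameter $\theta$, the limiting diagonal entries and the vote at the origin are
$$g_\rho(z,s)=\int_{B(z)}(\alpha p_{ss'}+\beta)\rho(z',s')\,dm+\gamma,\qquad g_\circ=\int_B(\alpha e+\beta)\rho\,dm+\gamma,$$
$$\mathrm{vote}(f)=\int_Bs\,(e-c)f\rho\,dm.$$
An *$R$-solution* is a positive, locally bounded function $f$ on $B_{R+1}$ such that $g_\rho f=K_\rho f$ on $B_R$ and $\int_Bf\,dm=\nu$. A *solution* is an $R$-solution with $R=\infty$.

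**Definition 6.1.** A configuration is a *trap* for $\theta$ if either

- (i) $g_\rho\le0$ on a nonempty open set; or
- (ii) $\inf g_\rho>0$, $g_\circ\ne0$, and $g_\circ\cdot\mathrm{vote}(f)<0$ for every solution $f$.

**Lemma 6.2.** *Suppose that $\rho_i\to\rho$ uniformly, $\inf g_\rho>0$, and $R_i\to\infty$, where $R_i=\infty$ is allowed. If $f_i$ is an $R_i$-solution for $\rho_i$, then a subsequence of $f_i$ converges locally uniformly to a solution for $\rho$.*

*Proof.* On $B_{R_i}$, the value $f_i(z,s)$ is comparable to $\int_{B(z)}f_i\,dm$, uniformly for large $i$. So the integrals of $f_i$ over two balls of radius $1/4$ in $B_{R_i}$ are comparable whenever their centers are within $1/2$. Chaining from $B$ shows that the $f_i$ are locally uniformly bounded. The equation then makes them locally uniformly Lipschitz, and the Arzelà–Ascoli theorem applies. The limit is nonnegative, nonzero, and satisfies the equation, so it is positive. ∎

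**Proposition 6.3.** *Suppose that $\theta_0$ has a trap of cost less than $H$. There is a neighborhood $O$ of $\theta_0$ such that for every $\lambda<1/H$, with high probability, every $\theta$-vector with $\theta\in O$ makes at least $n^{1-\lambda H}$ errors.*

*Proof.* Choose $R\ge6$ so that $\rho=1$ outside $B_R$. In case (i), require that the open set meet $B_{R-1}$. In case (ii), require that $g_\circ\cdot\mathrm{vote}(f)<0$ for every $(R-2)$-solution. This holds for large $R$ by Lemma 6.2.

Call $B_{R+1}$ the *window*, and let $\tilde\rho=\rho\mathbb 1_{B_{R+1-\delta}}$. Here $\delta\in(0,1)$ is small enough that
$$H'=\mathrm{cost}(\rho,e)+\mathrm{vol}(B_{R+1}\setminus B_{R+1-\delta})<H.$$
The empty shell will stop the eigenvector from concentrating on the boundary of the window.

*Step 1: Good windows are frequent.* Define a law $\mathbb Q$ for the labeled graph in the window, under which the vertices have intensity $\Lambda\tilde\rho m$. In case (ii), condition the ball $B_{\Lambda^{-1/d}}$ to contain exactly one vertex $o$, with label $+1$. Join $o$ to each visible $v\in B$ with probability $e(v)$. All other edges follow the GSBM rule. In case (i), omit every reference to $o$. The formula for the relative entropy of Poisson processes gives
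$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\Lambda H'+O(1).$$

Call the window *good* if it has the following properties.

1. The shell is empty, and $o$ is present as described.
2. For each vertex $v\ne o$, the measures $\Lambda^{-1}\sum_{u\sim v}\delta_u$ and $\Lambda^{-1}\sum_uA_{uv}\delta_u$ are within $\epsilon_\Lambda$ of $\mathbb 1_{B(v)}\tilde\rho m$ and $p_{s\sigma_0(v)}\mathbb 1_{B(v)}\tilde\rho m$, respectively. For $v=o$, they are within $\epsilon_\Lambda$ of $\mathbb 1_B\rho m$ and $e\mathbb 1_B\rho m$. The sums run over the window, and distance is measured in the bounded Lipschitz metric.
3. The window has at most $C\Lambda$ vertices, and the restriction of $Z$ to those other than $o$ has norm at most $C\sqrt\Lambda$.

For a fixed test function and tolerance, the Chernoff bound shows that property 2 fails at a given vertex with probability $e^{-\Omega(\Lambda)}$. Take a union bound over the vertices and over finite nets of test functions, and use (5.1). If $\epsilon_\Lambda\to0$ slowly enough, this gives $\mathbb Q(\text{good})\to1$. By the data processing inequality,
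$$\mathbb P(\text{good})\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\text{good})}\Big)\ge n^{-\lambda H'-o(1)}.$$
The torus contains $\Omega(n/\log n)$ disjoint translates of the window, and they are independent. With high probability, at least $n^{1-\lambda H}$ of them are good.

*Step 2: Each good window forces an error.* We claim that for $\theta$ near $\theta_0$ and $\Lambda$ large, no positive vector $y$ on a good window satisfies
$$(My)_u=g_uy_u\quad\text{for all }u\in B_R,\qquad\text{where }g_u=\alpha D_{uu}+\beta N_{uu}+\gamma\Lambda. \tag{6.1}$$
Applied to $y_u=\pm\sigma_0(u)x_u$, the claim proves the proposition. It involves $\lambda$ and $n$ only through $\Lambda$, so $O$ does not depend on $\lambda$.

Suppose that the claim fails along a sequence with $\theta\to\theta_0$ and $\Lambda\to\infty$. Normalize $\sum_{v\ne o}y_v=\Lambda$. Since $g_o/\Lambda\to g_\circ\ne0$, equation (6.1) gives $y_o=O(1)$. Along a subsequence, $\Lambda^{-1}\sum_{v\ne o}y_v\delta_v$ converges to a probability measure $\Upsilon$ on the closure of $B_{R+1-\delta}$.

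Let $\psi\in C_c(B_R)$. Multiply (6.1) by $\psi(u)/\Lambda^2$ and sum over $u\ne o$. By property 2,
$$\Lambda^{-1}\sum_u\psi(u)M_{uv}=\int\psi(\xi)k(\xi,v)\rho(\xi)\,m(d\xi)+o(1),$$
uniformly in $v\neq o$, and the integral is continuous in $v$. Also $g_u/\Lambda=g_{\tilde\rho}(u)+o(1)$ uniformly for $u\in B_R\setminus\{o\}$. Hence
$$g_{\tilde\rho}\,\Upsilon=(K\Upsilon)\,\rho m\quad\text{on }B_R. \tag{6.2}$$

If $(z,s)$ is in the support of $\Upsilon$, then $K\Upsilon>0$ at all points within distance less than $1$ of $z$. By (6.2), those that lie in $B_R$ are also in the support. There are such points, because $|z|\le R+1-\delta$. Repeating the argument shows that $K\Upsilon>0$ throughout $B_R$. Since $g_{\tilde\rho}=g_\rho$ on $B_{R-1}$, case (i) now contradicts (6.2).

In case (ii), (6.2) gives $\Upsilon=f\rho m$ on $B_{R-1}$, where $f=K\Upsilon/g_\rho$. Thus $f$ is a positive multiple of an $(R-2)$-solution, and it is continuous on $B_{R-2}$. Equation (6.1) shows that $y$ is bounded on $B_{R-1}$. Property 3 then gives $\sum_{v\in B_2\setminus\{o\}}(Zy)_v^2=O(\Lambda^2)$.

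Since $\Upsilon\ll m$ on $B_4$, we have $\Lambda^{-1}(\bar My)_v=K\Upsilon(v)+o(1)$ uniformly on $B_2$. It follows from (6.1) that $\Lambda^{-1}\sum_{v\in B_2}|y_v-f(v)|\to0$. Property 2 at $o$ now yields
$$\Lambda^{-1}g_oy_o=\Lambda^{-1}\sum_vM_{ov}y_v\to\mathrm{vote}(f).$$
As $y_o>0$, we get $g_\circ\cdot\mathrm{vote}(f)\ge0$. This contradicts the choice of $R$. ∎

### 6.2 Constructing a trap.

**Proposition 6.4.** *Every $\theta\in((b,a)\times\mathbb R^3)\setminus\Theta^*$ has a trap of cost less than $\nu J$.*

*Proof.* Let $\rho^*$ equal $r$ on $B$ and $1$ elsewhere. Direct computation gives
$$\mathrm{KL}(e^*\|p_s)=-\log r-st^*(e^*-c^*),\qquad\partial_e\mathrm{KL}(e\|p_s)\big|_{e=e^*}=-st^*.$$
In particular, $\mathrm{cost}(\rho^*,e^*)=\nu(1-r)=\nu J$.

For functions on $\mathbb R^d$, let $SF(z)=\int_{B(z)}F\rho^*$. The function $S1$ has minimum $r\nu$, attained at the origin, and maximum $\nu$. Put $\kappa=\alpha(a+b)/2+\beta$, so that $g_{\rho^*}=\kappa S1+\gamma$.

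*Case I: $\inf g_{\rho^*}\le0$.* If $\kappa\nu+\gamma\le0$, then $(1,p_s)$ is a trap of cost $0$. Otherwise $\kappa r\nu+\gamma\le0$ and $\kappa>0$. Take $e=p_s$, and let $\rho$ equal $r'<r$ on $B$ and $1$ elsewhere. Then $g_\rho<0$ near the origin. As $r'\uparrow r$, the cost tends to $\nu(J+r\log r)<\nu J$.

From now on assume $\inf g_{\rho^*}>0$. Let $\mathcal F$ be the set of solutions for $\rho^*$. It is convex, and it is compact by Lemma 6.2. Write $f(z,s)=f^0(z)+sf^1(z)$. For $f\in\mathcal F$,
$$g_{\rho^*}f^0=wSf^0,\qquad g_{\rho^*}f^1=\alpha_cwSf^1.$$
So the quantity $\sup|f^1|/f^0$, which is at most $1$, is at most $|\alpha_c|$ times itself. Hence $f^1=0$.

We perturb the configuration using bounded functions $\phi,\chi$ on $\mathbb R^d$, with $\chi$ compactly supported:
$$\rho_\varepsilon=\rho^*(1+\varepsilon s\chi),\qquad e_\varepsilon=e^*+\varepsilon(s\phi+\alpha).$$
With $g_\circ^*=(\alpha e^*+\beta)r\nu+\gamma$, we have
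$$\mathrm{cost}(\rho_\varepsilon,e_\varepsilon)=\nu J-\varepsilon rt^*\int_B\big[\phi+(e^*-c^*)\chi\big]+O(\varepsilon^2), \tag{6.3}$$
$$g_\circ=g_\circ^*+\varepsilon r\nu\alpha^2+O(\varepsilon^2). \tag{6.4}$$
If $\chi=0$, the set of solutions is still $\mathcal F$, and
$$\mathrm{vote}(f)=\varepsilon r\int_B\phi f\qquad\text{for }f\in\mathcal F. \tag{6.5}$$
In each remaining case, $\varepsilon>0$ is taken sufficiently small.

*Case II: $g_\circ^*<0$.* Take $\chi=0$ and $\phi=1$. The cost decreases, $g_\circ$ stays negative, and every vote is positive. This is a trap.

We may now assume $g_\circ^*\ge0$. If $\alpha=0$, then $g_\circ^*=g_{\rho^*}(0)>0$. So (6.4) gives $g_\circ>0$ for every $\alpha$. It remains to make all votes negative while lowering the cost.

*Case III: $(\kappa,\gamma)\ne(w,0)$.* We first show that no $f\in\mathcal F$ equals $1$ on $B$. Suppose that one does, and let $v(z)=\mathrm{vol}(B(z)\setminus B)$. Then $S1=r\nu+(1-r)v$. As $z\to0$, continuity of $f$ gives $Sf=S1+o(v)$. The equation for $f$ becomes
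$$(\kappa-w)\big(r\nu+(1-r)v(z)\big)+\gamma=o(v(z)).$$
This forces $\kappa=w$ and $\gamma=0$, which is excluded.

If $\mathcal F$ is empty, take $\chi=0$ and $\phi=1$. Otherwise, let $\hat f$ minimize $\int_B(f-1)^2$ over $\mathcal F$, and write the minimum as $2\delta\nu>0$. By convexity, $\int_B(\hat f-1)(f-1)\ge2\delta\nu$ for all $f\in\mathcal F$. Take $\chi=0$, and take $\phi=\delta+1-\hat f$ on $B$. Since every $f\in\mathcal F$ has mean $1$ on $B$,
$$\int_B\phi=\delta\nu>0,\qquad\int_B\phi f\le-\delta\nu<0.$$
By (6.3) and (6.5), this is a trap of cost less than $\nu J$.

*Case IV: $(\kappa,\gamma)=(w,0)$.* Now $g_{\rho^*}=K_{\rho^*}1$, so $\mathcal F=\{1\}$ by Proposition 4.2. Let $TF=SF/S1$. A solution $f$ for $\rho_\varepsilon$ satisfies
$$f^0+\varepsilon\alpha(T\chi)f^1=T(f^0+\varepsilon\chi f^1),$$
$$f^1+\varepsilon\alpha(T\chi)f^0=\alpha_cT(f^1+\varepsilon\chi f^0).$$
Since $|f^1|\le f^0$, the first equation gives $Tf^0\le(1+C\varepsilon)f^0$. Since $|\alpha_c|<1$, the second then gives $\sup|f^1|/f^0\le C\varepsilon$.

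Consider any sequence of solutions with $\varepsilon\to0$. By Lemma 6.2, $f^0\to1$ locally uniformly. Every local weak-$*$ limit $F$ of $f^1/\varepsilon$ is bounded and satisfies $F=\alpha_cTF+(\alpha_c-\alpha)T\chi$. Thus
$$F=(\alpha_c-\alpha)\mathcal R\chi,\qquad\text{where }\mathcal R=\sum_{i\ge0}\alpha_c^iT^{i+1}.$$
Expanding the vote gives
$$\mathrm{vote}(f)=r\int_B\big[(e^*-c)(f^1+\varepsilon\chi f^0)+\varepsilon\phi f^0\big]+O(\varepsilon^2).$$
As the sequence was arbitrary, we conclude that, uniformly over solutions,
$$\frac{\mathrm{vote}(f)}{\varepsilon r}\to\Psi(\chi)+\int_B\big[\phi+(e^*-c^*)\chi\big], \tag{6.6}$$
where
$$\Psi(\chi)=(c^*-c)\int_B\chi+(e^*-c)(\alpha_c-\alpha)\int_B\mathcal R\chi.$$

Suppose that the linear functional $\Psi$ is not zero. Choose $\chi$ with $\Psi(\chi)=-2$, and then a constant $\phi$ that makes the integral in (6.6) equal to $1$. By (6.3) and (6.6), this is a trap of cost less than $\nu J$.

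It remains to show that $\Psi\equiv0$ implies $\theta\in\Theta^*$. The operator $T$ is self-adjoint for the measure $\rho^*S1\,dz$. With $h=\mathbb 1_B/(rS1)$, the identity $\Psi\equiv0$ therefore says that
$$(c^*-c)\,h+(e^*-c)(\alpha_c-\alpha)\,\mathcal Rh=0\quad\text{almost everywhere}.$$
The function $\mathcal Rh$ is continuous, whereas $h$ jumps across the unit sphere. Hence $c=c^*$. The integral of $\mathcal Rh$ against $\rho^*S1\,dz$ is $\nu/(1-\alpha_c)\ne0$, so either $\alpha=\alpha_{c^*}$ or $e^*=c^*$.

In the first case, $\kappa=w$ gives $\theta=\theta^*$. In the second, Lemma 3.1 gives $a+b=1$ and $c=1/2$, and $\kappa=w$ gives $\beta=(a-b-\alpha)/2$. In both cases $\theta\in\Theta^*$. ∎

### 6.3 Completing the proofs.

*Proof of Theorem 2.4.* Apply Propositions 6.4 and 6.3 at each point of $\Theta$, with some $H<\nu J$. Take a finite subcover, and let $H$ now denote the largest value used. Choose $\epsilon>0$ with $1-(1+\epsilon)H/(\nu J)\ge\epsilon$. Then $1-\lambda H>\epsilon$ for all $\lambda<(1+\epsilon)\lambda^*$. ∎

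*Proof of Corollary 2.5.* By Lemma 5.1(a) and the row-sum bound, with high probability all eigenvalues $\mu$ lie in a compact interval that does not depend on $\lambda>\lambda^*$. So it suffices to check that each row of the table avoids $\Theta^*$. On $\Theta^*$ we have $\kappa=w$ and $\gamma=0$.

The first row has $\kappa=0$. The second has $\kappa=w+c(1-a)+b(1-c)>w$. In the last two rows with $\tau>0$, the condition $\gamma=0$ forces $\mu=0$, and hence $\kappa=0$.

Finally, let $\tau=0$ and $a+b\ne1$. The third row contains $\theta^*$ only if $\alpha_{c^*}=0$, that is, $c^*=(a+b)/2$. By (3.1), the fourth contains $\theta^*$ only if $c=c^*$ and
$$\frac{a(1-c)-c(1-a)}{a(1-c)+c(1-a)}=\frac{c(1-b)-b(1-c)}{c(1-b)+b(1-c)},$$
which is equivalent to $c=e^*$. Lemma 3.1 excludes both possibilities. ∎

*Proof of Theorem 2.6(2).* If $\lambda\nu\le1$, then $\lambda<\lambda^*$ and Theorem 2.2 applies. Otherwise $\mu_1\to1$ by Lemma 5.2. So $x$ is a $\theta$-vector with $\theta\to\theta_c=(c,\alpha_c,\beta_c,0)$. By Proposition 6.3, it suffices to find a trap for $\theta_c$ of cost less than $1/\lambda$.

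Let $t_c$ minimize $\Phi_c$, and take $t>t_c$. Set $\rho=1$ outside $B$, and define $(\rho,e)$ on $B$ by
$$\rho\,e=p_s\exp(-ts(1-c)),\qquad\rho\,(1-e)=(1-p_s)\exp(tsc).$$
By (3.1), $g_\rho=K_\rho1$, so the only solution is $f\equiv1$ by Proposition 4.2. Admissibility gives $g_\circ>0$, and $\mathrm{vote}(1)=-\nu\Phi_c'(t)<0$. Thus $(\rho,e)$ is a trap. Its cost is $\nu(1-\Phi_c(t)+t\Phi_c'(t))$, which tends to $\nu J_c<1/\lambda$ as $t\downarrow t_c$. ∎

## 7 Further related work

Under various assumptions, the threshold of [15] has been extended to general pairwise observations [12, 13] and to distance-dependent ones [5, 14]. Hoeneveld, Otto, and Sala [17] removed the partition into blocks, while keeping propagation and refinement. Earlier, Chen, Kamath, Suh, and Tse [7] studied deterministic measurement graphs with locality. They apply a spectral method to small subgraphs and then extend and refine the labels.

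When positions are hidden, Avrachenkov, Bobu, and Dreveton [4] obtained almost exact recovery from an eigenvector inside the spectrum, and Avrachenkov, Sibemberg, and Van Werde [6] treated inhomogeneous geometries. Fernandez and Zhu [11] proved spectral concentration bounds and a semidefinite programming guarantee for high-dimensional geometric models. Schaefer and Drossel [21] studied how eigenvector localization in planar random geometric graphs differs between the adjacency matrix and the Laplacian. Our lower bound does not use localization.

## 8 Conclusions and future directions

For $d\ge2$ and $0<b<a<1$, the two phases of [15] can be replaced by one eigenvector. Within the family (2.1), with bounded coefficients and $a+b\ne1$, reaching the threshold forces both the centering and the normalization.

Several questions remain. The constant $\epsilon$ in Theorem 2.4 comes from compactness, and we do not know the exact threshold of the signed adjacency matrix. When $a+b=1$, we have shown optimality only at the point $\theta^*$ of the line $\Theta^*$. The lower bound does not cover centerings $c\notin(b,a)$, such as the plain adjacency matrix, or rules that combine several eigenvectors. Finally, we have not analyzed the running time of Algorithm 1, and it would be interesting to know whether its output can be computed in nearly linear time.
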